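# Double Robustness for Optimal Policy Values without Policy Alignment: Sharp Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a fixed policy can be estimated at rate $N^{-1/2}$ from $N$ episodes if either its $Q$-function or its occupancy ratio is supplied correctly. We ask whether the same is true of the optimal value, given fits of the optimal $Q$-function and of an optimal occupancy ratio.

The answer depends on the number of states. With $N^\theta$ states and short stationary episodes, the minimax error when one unspecified fit is correct is of order $N^{-1/2}$ for $\theta<1$, of order $N^{(\theta-2)/4}$ for $1<\theta<2$, and of constant order for $\theta\ge2$. The rate therefore jumps from $N^{-1/2}$ to $N^{-1/4}$ at $\theta=1$. The loss occurs even with a known behavior policy and a unique optimum.

For $\theta>1$ we determine, up to constants, every error guarantee that an estimator can give as a function of the two nuisance errors. Their product is attainable at any prescribed pair of errors, with no margin condition, but no estimator attains it at all pairs. For $\theta<1$ a single estimator does. We also obtain two-sided sequential confidence intervals without policy alignment.

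*Keywords:* Adaptation; doubly robust estimation; off-policy evaluation; optimal policy; structure-agnostic estimation.

## 1 Introduction

Off-policy evaluation in a discounted Markov decision process (MDP) rests on two nuisance functions, the $Q$-function and the marginal occupancy ratio. For a fixed policy, the bias of the standard score is bounded by the product of their errors (Uehara et al., 2020; Kallus and Uehara, 2022). One accurate fit compensates for a poor one, and the analyst need not know which is which.

The optimal value has two natural nuisances as well. The optimal $Q$-function and an optimal occupancy ratio give the primal and dual solutions of the linear program for the MDP. Either one alone turns the optimal value into the mean of an observable quantity. However, fits of the two may recommend different actions.

Wei (2025) studies optimal-value inference from short stationary episodes, building on Luedtke and van der Laan (2016) and Shi et al. (2022). Wei's NSAVE estimator is doubly robust under *policy alignment*: both nuisances refer to one learned policy, whose value is separately assumed to approach the optimum. Ratios obtained by maximizing reward over occupancies are expressly left outside that result (Wei, 2025, Sections 4.2.1 and 5.3). We ask whether any estimator could remove this restriction.

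To our knowledge, earlier work does not settle the question. Whitehouse et al. (2025) and Lu et al. (2026) construct orthogonal scores for smoothed optimal values, and control the smoothing bias through the action gaps. Chen and Jiang (2022) estimate the optimal value without a gap condition when function classes contain, or approximate, *both* optimal nuisances; see also Zhan et al. (2022). We work in the structure-agnostic framework of Balakrishnan et al. (2023). In that framework, Jin and Syrgkanis (2025) show that one debiased estimator is minimax at all nuisance accuracies for a broad class of smooth functionals. The optimal value behaves differently.

We make three contributions. Let $M$ bound the number of states, and let $x$ and $y$ be the $L_2$ errors of the fitted $Q$-function and ratio.

- First, we find the minimax error when one of the two fits is exact.

  | Number of states | Exact fit is identified | Exact fit is not identified |
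  |---|---|---|
  | $M\le c_0N/\log N$ | $N^{-1/2}$ | $N^{-1/2}$ |
  | $N^{1+\varepsilon}\le M\le N^2$ | $N^{-1/2}$ | $M^{1/4}N^{-1/2}$ |
  | $M\ge N^2$ | $N^{-1/2}$ | $1$ |

  We also show that no doubly robust score for the optimal value exists.

- Second, for $M\ge N^{1+\varepsilon}$ we show that an error guarantee $\mathcal R(x,y)$ is attainable, up to constants, if and only if
$$
\mathcal R(x,y)\gtrsim xy+N^{-1/2}
\quad\text{and}\quad
\mathcal R(x,0)+\mathcal R(0,y)\gtrsim \big(x\wedge M^{1/4}N^{-1/2}\big)\,y .
$$
The second condition has the form of Young's inequality, and it has no counterpart for a fixed policy. It disappears when $M\le c_0N/\log N$.

- Third, we give a score with second-order bias that needs no alignment, uniqueness, margin condition or sup-norm rate. It yields two-sided sequential intervals.

Section 2 sets up the problem and Section 3 states the lower bounds. Section 4 constructs matching estimators, Section 5 treats inference, and Section 6 discusses limitations. Proofs are in the appendices.

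## 2 Problem Formulation

### 2.1 Sampling Model and Target Parameter

Fix a discount factor $\gamma\in(0,1)$, an integer $T\ge0$, a constant $\kappa\ge5$ and a level $\alpha\in(0,1/4]$. Positive constants $c$ and $C$, with or without subscripts, depend only on these four quantities. Let $M\ge2$.

**Assumption 1 (Stationary Markov Episodes).** The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and rewards lie in $[-1,1]$. The data are $N$ independent episodes of $T+1$ transitions from a time-homogeneous MDP under a stationary behavior policy $b$. Each episode starts from a stationary state law $f_b$ of the behavior chain.

Write $(S,A,R,S')$ for one stationary transition and $\|\cdot\|$ for the $L_2$ norm under its law. For a stationary policy $\pi$ started from $f_b$, define
$$
\eta(\pi)=\mathrm E^{\pi}\sum_{t\ge0}\gamma^tR_t,\qquad
d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm P^\pi(S_t=s),\qquad
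\omega^\pi(s,a)=\frac{d^\pi(s)\pi(a\mid s)}{f_b(s)b(a\mid s)} .
$$
The target is $\eta^*=\max_\pi\eta(\pi)$, and $\Pi^*$ is the set of maximizers. Let $Q^*$ be the optimal $Q$-function, $V^*=\max_aQ^*(\cdot,a)$, and $\Delta^*=V^*-Q^*\ge0$.

This is the experiment of Wei (2025), except that the state space may grow with $N$.

**Assumption 2 (Size, Balance and Overlap).** We have $|\mathcal S|\le M$, $\kappa^{-1}\le|\mathcal S|f_b\le\kappa$, $b\ge\kappa^{-1}$, and $\omega^\pi\le\kappa$ for every stationary $\pi$.

**Assumption 3 (Black-Box Fits).** The analyst receives nonrandom functions $\widehat Q$ and $\widehat\omega$ on $\mathcal S\times\mathcal A$, with $|\widehat Q|\le(1-\gamma)^{-1}$ and $0\le\widehat\omega\le\kappa$.

Fits trained on an independent sample are covered by conditioning. Put $\widehat V=\max_a\widehat Q(\cdot,a)$ and $\widehat\Delta=\widehat V-\widehat Q$.

An *instance* is a data law together with a pair of fits, satisfying Assumptions 1–3. Let $\omega^*$ be an element of the compact set $\{\omega^\pi:\pi\in\Pi^*\}$ nearest to $\widehat\omega$. For $x,y\in[0,1]$, let $\mathcal M(x,y)$ be the class of instances with
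$$
1\wedge\|\widehat Q-Q^*\|\le x,\qquad 1\wedge\|\widehat\omega-\omega^*\|\le y .
$$
Thus $x=0$ means that $\widehat Q$ is exact, and $x=1$ leaves it unrestricted. An estimator is any possibly randomized function of the episodes, the two spaces and the two fits.

A *profile* is a map $\mathcal R:[0,1]^2\to[0,\infty]$ that is nondecreasing in each argument. An estimator $\widehat\eta$ *attains* $\mathcal R$ if
$$
\mathrm P\{|\widehat\eta-\eta^*|>\mathcal R(x,y)\}\le\alpha
\quad\text{for all }(x,y)\text{ and all instances in }\mathcal M(x,y).
$$
The *double-robustness radius* $\mathfrak D_N$ is the infimum of $\mathcal R(1,0)\vee\mathcal R(0,1)$ over attainable profiles. It is the minimax error when one unspecified fit is exact.

### 2.2 Two Singly Robust Scores

The occupancy flow equation gives, for every function $\varphi$ on $\mathcal S$,
$$
\mathrm E[\omega^\pi(S,A)\{\varphi(S)-\gamma\varphi(S')\}]=(1-\gamma)\,\mathrm E\varphi(S).\tag{1}
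$$
Taking $\varphi=V^*$ gives the performance-difference identity
$$
(1-\gamma)\{\eta^*-\eta(\pi)\}=\mathrm E(\omega^\pi\Delta^*).\tag{2}
$$
In particular, $\omega^*\Delta^*=0$. Define the Lagrangian score
$$
\Lambda=(1-\gamma)\widehat V(S)+\widehat\omega(S,A)\{R+\gamma\widehat V(S')-\widehat V(S)\}.
$$
By (1), $\Lambda$ has mean $(1-\gamma)\eta^*$ whenever $\widehat\omega$ is exact. The usual fixed-policy score at the greedy policy of $\widehat Q$ is $\Lambda+\widehat\omega\widehat\Delta$. It has mean $(1-\gamma)\eta^*$ whenever $\widehat Q$ is exact.

If the fits are aligned, in the sense that $\widehat\omega\widehat\Delta=0$, the two scores coincide. Otherwise an estimator must decide how much of $\widehat\omega\widehat\Delta$ to add.

## 3 Limits of Double Robustness

Put $\epsilon_N=1\wedge M^{1/4}N^{-1/2}$ and $C_0=\{4e(T+2)^2\}^2$.

**Theorem 3.1 (Necessary conditions).** *Every attainable profile satisfies $\mathcal R(0,0)\ge cN^{-1/2}$. If $M\ge C_0N$ and $\ell=\log M/\log(M/N)$, it also satisfies, for all $x,y\in[0,1]$,*
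$$
\mathcal R(x,y)\ge c^{\ell}\,xy,\tag{3}
$$
$$
\mathcal R(x,0)+\mathcal R(0,y)\ge c^{\ell}\,(x\wedge\epsilon_N)\,y.\tag{4}
$$
*Both inequalities hold even when there are three actions and $b$ and $f_b$ are known to be uniform. For $y=1$, (4) holds even when the optimal policy is also known to be unique.*

If $M\ge N^{1+\varepsilon}$, then $\ell\le1+1/\varepsilon$, so $c^\ell$ is bounded below by a constant.

In the hard instances, an action affects a later reward through a hidden bit. The bit passes through a chain of randomly labeled states that is longer than any episode. When states outnumber episodes, the episodes overlap too rarely to connect the action with its reward.

Hidden random partitions of the state space were used by Foster et al. (2022) and Jia et al. (2024) in lower bounds for value-function approximation. Here one optimal nuisance must remain exactly correct under each hypothesis, and the overlaps must be counted sharply. Comparing risks across two classes follows the adaptation arguments of Brown and Low (1996).

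**Corollary 3.2 (No doubly robust score).** *Let $M\ge C_0$. No function of one episode and of $(\widehat Q,\widehat\omega,b,f_b)$ has mean $\eta^*$ throughout $\mathcal M(1,0)\cup\mathcal M(0,1)$. This remains true among instances with a unique optimal policy.*

## 4 Estimation Without Policy Alignment

Assume $N\ge2$. Let $\mathbb P_N$ average over the first transitions of the $N$ episodes, and let $\|\cdot\|_N$ be the corresponding $L_2$ norm.

### 4.1 A Penalized Lagrangian Approach

For a penalty $\Gamma:[0,\kappa]\to[0,\infty]$ with $\Gamma(0)<\infty$, define
$$
\widehat\eta_\Gamma=\frac1{1-\gamma}\Big[\mathbb P_N\Lambda+\sup_{0\le w\le\widehat\omega}\big\{\mathbb P_N(w\widehat\Delta)-\Gamma(\|w\|_N)\big\}\Big].\tag{5}
$$
The supremum is over functions $w$ on $\mathcal S\times\mathcal A$. One may read $w$ as the part of $\widehat\omega$ that the estimator judges to be misplaced. An oracle would use
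$$
w^\circ=\widehat\omega\,\mathbf 1\{\Delta^*>0\},\qquad
\widehat\eta^\circ=\frac{\mathbb P_N(\Lambda+w^\circ\widehat\Delta)}{1-\gamma}.
$$
Let $\Delta^\circ=\widehat\Delta\,\mathbf 1\{\Delta^*=0\}$ be the gap wrongly assigned to optimal actions.

**Lemma 4.1 (Oracle comparison).** *On $\mathcal M(x,y)$, we have $\|w^\circ\|\le Cy$, $\|\Delta^\circ\|\le Cx$ and $|\mathrm E\widehat\eta^\circ-\eta^*|\le Cxy$. Moreover, for every sample and every penalty,*
$$
-\Gamma(\|w^\circ\|_N)\le(1-\gamma)(\widehat\eta_\Gamma-\widehat\eta^\circ)\le\sup_{0\le t\le\kappa}\{t\|\Delta^\circ\|_N-\Gamma(t)\}.\tag{6}
$$

Errors in $\widehat\omega$ are thus charged through $\Gamma$, and errors in $\widehat Q$ through its convex conjugate.

The data also carry some information about $x$. Put $\delta_i=R_i+\gamma\widehat V(S_i')-\widehat Q(S_i,A_i)$ and
$$
U=\frac{|\mathcal S|}{N(N-1)}\sum_{i\ne j}\mathbf 1\{(S_i,A_i)=(S_j,A_j)\}\,\delta_i\delta_j .
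$$
This is a collision statistic of the kind used in uniformity testing, where the resolution $M^{1/4}N^{-1/2}$ also appears (Paninski, 2008).

**Lemma 4.2 (Detectable error).** *There are constants $C_1,C_2$ such that $\widehat x=C_1(U-C_2\sqrt M/N)_+^{1/2}$ satisfies, on $\mathcal M(x,y)$ and with probability at least $1-\alpha/2$,*
$$
\widehat x\le Cx,\qquad\|\Delta^\circ\|_N\le\widehat x+C(x\wedge\epsilon_N).
$$

**Theorem 4.3 (Sufficient conditions).** *Suppose that a profile with $\mathcal R(0,0)<\infty$ satisfies, for all $x,y\in[0,1]$,*
$$
\mathcal R(x,y)\ge xy+N^{-1/2},\qquad\mathcal R(x,0)+\mathcal R(0,y)\ge(x\wedge\epsilon_N)\,y.\tag{7}
$$
*For a constant $K\ge\kappa$, the estimator (5) with $\Gamma(t)=\widehat x\,t+K^2\mathcal R(0,t/K)$ attains $C\mathcal R$.*

### 4.2 A Replay Approach for Fewer States than Episodes

With few states, the disagreement between the fits can be settled by evaluating a short list of policies. Let $\widehat a(s)$ maximize $\widehat\omega(s,\cdot)$. Sort the states in decreasing order of $\widehat\Delta(s,\widehat a(s))$, and let $G_j$ contain the first $j$ of them.

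The policy $\pi_j$ is greedy for $\widehat Q$ on $G_j$ and plays $\widehat a$ elsewhere. Let $J$ consist of $0$, $|\mathcal S|$ and the powers $1,2,4,\dots$ below $|\mathcal S|$.

**Lemma 4.4 (Product regret).** *On $\mathcal M(x,y)$, $\min_{j\in J}\{\eta^*-\eta(\pi_j)\}\le Cxy$.*

We evaluate these policies by replaying recorded transitions, an idea of Fonteneau et al. (2010) and Mandel et al. (2016).

- **Storing.** Sort the first transitions of $\lfloor N/2\rfloor$ episodes into one stack per state–action pair, in episode order. Take $n=\lceil c_2N\rceil$ starting states from the other episodes, where $c_2\le1/2$ is a small constant.
- **Replaying.** A *rollout* of a policy repeatedly draws the next unused record $(R,S')$ from the current stack, and stops after each step with probability $1-\gamma$. Its return is the sum of its rewards. Let $\widehat\eta_0$ be the mean return of $\pi_0$ over the $n$ starting states.
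- **Comparing.** For each $j\in J\setminus\{0\}$, restore the stacks. From each starting state, run $\pi_0$ until it stops or is about to act in $G_j$. In the first case record $0$. In the second case run one rollout of $\pi_j$ and one of $\pi_0$ from that state, and record the first return minus the second. Let $\widehat\theta_j$ be the mean of these $n$ values, and put $\widehat\theta_0=0$.

Set $\widehat\eta_{\mathrm{rep}}=\widehat\eta_0+\max_{j\in J}\widehat\theta_j$. If a stack runs out, set $\widehat\eta_{\mathrm{rep}}=0$.

**Theorem 4.5 (Full adaptation).** *If $M\le c_0N/\log N$, then $\widehat\eta_{\mathrm{rep}}$ attains $C(xy+N^{-1/2})$.*

### 4.3 The Resulting Minimax Rates

In this subsection $\varepsilon>0$ is fixed, $N$ is large, and constants may also depend on $\varepsilon$. For $M\ge N^{1+\varepsilon}$, Theorems 3.1 and 4.3 show that (7) characterizes the attainable profiles up to a constant factor.

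**Corollary 4.6 (Phase transition).** *If $M\le c_0N/\log N$, then $\mathfrak D_N\asymp N^{-1/2}$. If $M\ge N^{1+\varepsilon}$, then $\mathfrak D_N\asymp1\wedge M^{1/4}N^{-1/2}$. Whenever $M/N\to\infty$, we have $\mathfrak D_N\ge N^{-1/4-o(1)}$.*

**Corollary 4.7 (Product rates without adaptation).**

1. *If $M\ge N^{1+\varepsilon}$, the minimax error over any single class $\mathcal M(x_0,y_0)$ is of order $x_0y_0+N^{-1/2}$.*
2. *If $M\ge N^2$ and $p,q>0$, a constant multiple of $xy+x^p+y^q+N^{-1/2}$ is attainable for all large $N$ if and only if $1/p+1/q\ge1$.*

For example, let $M\ge N^2$ and consider the error pairs $(N^{-0.2},N^{-0.4})$ and $(N^{-0.4},N^{-0.2})$. Each has product $o(N^{-1/2})$ and permits root-$N$ estimation. By (4), every estimator has error at least of order $N^{-0.4}$ at one of them.

## 5 Inference

For the penalty $\Gamma(t)=\tau t^2/2$, the supremum in (5) can be taken pointwise. It equals $\mathbb P_NH_\tau$, where
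$$
H_\tau=\max_{0\le w\le\widehat\omega}\{w\widehat\Delta-\tau w^2/2\}=
\begin{cases}\widehat\Delta^2/(2\tau),&\widehat\Delta\le\tau\widehat\omega,\\
\widehat\omega\widehat\Delta-\tau\widehat\omega^2/2,&\widehat\Delta>\tau\widehat\omega.\end{cases}
$$
The score $\Lambda+H_\tau$ is the augmented Lagrangian of Rockafellar (1973) for the constraint $Q\le V$. Rashidinejad et al. (2023) use an augmented Lagrangian in offline policy learning for a different constraint, the validity of the occupancy.

We insert this score in the sequential scheme of Luedtke and van der Laan (2016) and Wei (2025). Let $j$ range over the last $n_N\to\infty$ episodes, and let $\mathcal F_{j-1}$ be generated by the episodes before $j$. From those episodes compute a number $\tau_j>0$ and fits obeying the bounds in Assumption 3. Let $x_j,y_j$ be the errors of these fits.

Let $\psi_j$ be the average of $(\Lambda+H_{\tau_j})/(1-\gamma)$ over the $T+1$ transitions of episode $j$. The data law may vary with $N$.

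**Assumption 4 (Predictable Scales).** The scales $\widehat\sigma_j$ are $\mathcal F_{j-1}$-measurable and bounded below by a fixed positive number. Moreover, $n_N^{-1}\sum_j\operatorname{var}(\psi_j\mid\mathcal F_{j-1})/\widehat\sigma_j^2\to1$ in probability.

**Theorem 5.1 (Two-sided inference).** *Suppose that Assumptions 1, 2 and 4 hold, and that $\sum_j(\tau_jy_j^2+x_j^2/\tau_j)=o_P(\sqrt{n_N})$. Then*
$$
n_N^{-1/2}\sum_j\frac{\psi_j-\eta^*}{\widehat\sigma_j}\rightsquigarrow\mathcal N(0,1).
$$
*Hence the interval with endpoints $\big(\sum_j\psi_j/\widehat\sigma_j\pm z_{1-\alpha/2}\sqrt{n_N}\big)\big/\sum_j\widehat\sigma_j^{-1}$ has limiting coverage $1-\alpha$.*

Suppose that $\max_jj^{r_Q}x_j$ and $\max_jj^{r_\omega}y_j$ are $O_P(1)$, with $r_Q+r_\omega>1/2$. Then $\tau_j=j^{\,r_\omega-r_Q}$ meets the rate condition. This tuning uses the difference between the two exponents. The example in Section 4.3 shows that, with many states, some knowledge of this kind is necessary.

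## 6 Final Remarks

Policy alignment cannot in general be removed for free. With many states, protection against a wrong $Q$-function must be traded against protection against a wrong ratio, as described by (7). This obstruction is distinct from non-regularity at ties, since it persists under a unique optimum.

The results have several limitations. Between $M\asymp N/\log N$ and $M=N^{1+o(1)}$ we do not obtain matching constants, and for $N/\log N\ll M\lesssim N$ even the exponent is open. We have not optimized the dependence on $\gamma$, $\kappa$ or $T$. The lower bounds concern growing state spaces and two black-box fits, so further structure or further nuisances may overcome them. Finally, an accurate optimal ratio contains information about the optimal actions, and a margin condition may be needed to learn one.

## A Technical Proofs in Section 3

### A.1 The hidden-bit construction

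Let $M\ge C_0N$. Put
$$
W=T+2,\qquad k=1+\lceil2\ell\rceil,\qquad L=kW,\qquad m=\Big\lfloor\frac M{2(L+1)}\Big\rfloor .
$$
An episode contains $W$ states. Since $\ell\ge1$ and $\log(M/N)>5$, we have $L\le4W\ell$ and $L+1\le W\log M$. Also $2W\le\sqrt M$ and $\log M\le\sqrt M$. Hence $m\ge1$ and $m(L+1)\ge M/4$.

*States.* A state is a triple $(l,i,v)$, with layer $l\in\{0,\dots,L\}$, index $i\in\{1,\dots,m\}$ and visible bit $v\in\{\pm1\}$. We call $(l,i)$ its *cell*. Given signs $\sigma=(\sigma_{l,i})$, its *hidden bit* is $u=\sigma_{l,i}v$. The actions are $1,2,3$, and $b$ is uniform.

*Transitions.* The layer increases by one modulo $L+1$, and the new index is uniform. The new hidden bit $u'$ is independent of the new index. It equals $u$ if $1\le l<L$, and it is fair if $l=L$. If $l=0$, it has mean $\beta_a$ under action $a$, where, for a parameter $\delta\in(0,1]$,
$$
\beta_1=-\delta/2,\qquad\beta_2=(1-\delta)/2,\qquad\beta_3=\delta-1/2 .
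$$

*Rewards.* Let $R=-\operatorname{cost}(l,a)+\tfrac12Y\mathbf 1\{l=L\}$. Given the current state, $Y\in\{\pm1\}$ is an independent draw with mean $gu$, where $|g|\le1/2$. Action 1 costs nothing. Action 2 costs $\lambda\in(0,1/2]$ in layer 0. Every other cost is $1/2$.

Since $\sum_a\beta_a=0$, the uniform law is stationary under $b$, and we take it as $f_b$. Under any policy, the cell is uniform at every time, and the mean of $u$ given the cell lies in $[-1/2,1/2]$. Thus $d^\pi\le\frac32f_b$ and $\omega^\pi\le9/2$. Assumptions 1 and 2 follow.

Outside layer 0, actions do not affect transitions, so only action 1 is optimal there. An action in layer 0 affects only its own cost and the reward $L$ steps later. The optimal actions in layer 0 are therefore the maximizers of
$$
q_a=-\operatorname{cost}(0,a)+h\beta_a,\qquad h=\gamma^Lg/2 .
$$
As $|h\beta_a|\le1/8$, an action with cost $1/2$ is never optimal. At every time the layer is 0 with probability $1/(L+1)$, and the initial hidden bit is fair. Hence, for every $\sigma$,
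$$
\eta^*=\frac{\max_aq_a}{(1-\gamma)(L+1)}.\tag{8}
$$

Let $\overline P_g$ be the law of the $N$ episodes when the signs $\sigma_{l,i}$ are independent and fair, with $\delta$ and $\lambda$ held fixed.

**Lemma A.1 (Indistinguishability).** *We have*
$$
\operatorname{TV}(\overline P_g,\overline P_{-g})\le\tfrac18,\qquad
\operatorname{TV}(\overline P_g,\overline P_0)\le\tfrac18+\sqrt2\,Wg^2N/\sqrt M .
$$
*If $N=1$, then $\overline P_g=\overline P_0$.*

*Proof.* *Step 1: the overlap graph.* Call two episodes *linked* if they visit a common cell. Each of the $W$ cells of an episode is uniform on the $m(L+1)$ cells. So, given one episode, an independent episode is linked to it with probability at most $\varrho=4W^2/M$. By the choice of $C_0$,
$$
eN\varrho\le(N/M)^{1/2}\le1/2 .
$$
Removing leaves one at a time shows that a specified tree on $j$ episodes is present with probability at most $\varrho^{j-1}$. By Cayley's formula, the probability that some $k$ episodes form a connected set is at most
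$$
\binom Nk k^{k-2}\varrho^{k-1}\le eN(eN\varrho)^{k-1}\le eN(N/M)^{\ell}=eN/M\le1/8 .
$$
Counting paths, the expected number of ordered pairs of distinct episodes in a common component is at most $N\sum_{j\ge1}(N\varrho)^j\le2N^2\varrho$.

*Step 2: the cell graph.* Let $X$ collect all observed states and actions. The joint law of $(X,\sigma)$ does not depend on $g$. Form a graph on the cells of layers $1,\dots,L$, with an edge for each observed transition from layer $l$ to layer $l+1$, $1\le l<L$. Let $\mathcal E$ be the event that some component meets both layer 1 and layer $L$.

A path between these layers has at least $L-1\ge k(W-1)$ edges, and an episode supplies at most $W-1$ edges. Episodes supplying consecutive edges are equal or linked. So on $\mathcal E$ some $k$ episodes form a connected set, and $\mathrm P(\mathcal E)\le1/8$.

Let $n_{\mathcal C}$ be the number of observations of $Y$ made in component $\mathcal C$, and put $D=\sum_{\mathcal C}n_{\mathcal C}(n_{\mathcal C}-1)$. An episode contains at most one such observation. Two observations in one component come from episodes joined by a chain of links. Step 1 therefore gives $\mathrm ED\le8W^2N^2/M$.

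*Step 3: the posterior of the signs.* As a function of $\sigma$, the likelihood of $X$ is proportional to
$$
\prod_{\text{transitions from layers }1,\dots,L-1}\mathbf 1\{\sigma_{l,i}v=\sigma_{l+1,i'}v'\}
\prod_{\text{transitions from layer }0}(1+\beta_a\sigma_{1,i'}v').
$$
The posterior thus factorizes over components. On a component that avoids layer 1, it is uniform on two opposite sign configurations.

Condition on $X$, outside $\mathcal E$. After multiplication by known signs, the $Y$'s in $\mathcal C$ are conditionally independent with mean $g\zeta_{\mathcal C}$, where the $\zeta_{\mathcal C}$ are independent fair signs. This law is the same for $g$ and $-g$, which proves the first bound.

*Step 4: comparison with $g=0$.* Under $g=0$, the second moment of the conditional likelihood ratio is
$$
\prod_{\mathcal C}\frac{(1+g^2)^{n_{\mathcal C}}+(1-g^2)^{n_{\mathcal C}}}2
=\prod_{\mathcal C}\sum_{j\ge0}\binom{n_{\mathcal C}}{2j}g^{4j}\le e^{g^4D/2},
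$$
because $\binom n{2j}\le\binom n2^j/j!$. By Jensen's inequality, the conditional Kullback–Leibler divergence is at most $g^4D/2$. By Pinsker's inequality, the conditional total variation is at most $g^2\sqrt D/2$. Averaging over $X$ gives the second bound.

If $N=1$, then $\mathcal E$ is empty and $D=0$, so the two laws coincide. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

We use the following two-point argument. Consider mixtures over instances in $\mathcal M(x_1,y_1)$ and in $\mathcal M(x_2,y_2)$ that share the same spaces and fits. Suppose that their optimal values are constants $\eta_1,\eta_2$, and that the two data laws are within $1/4$ in total variation. Then every attainable profile satisfies
$$
\mathcal R(x_1,y_1)+\mathcal R(x_2,y_2)\ge|\eta_1-\eta_2|.\tag{9}
$$
Otherwise the event $\{|\widehat\eta-\eta_1|\le\mathcal R(x_1,y_1)\}$ would have probability at least $3/4$ under the first law and at most $1/4$ under the second.

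*Step 1: the root-$N$ term.* Take one action and i.i.d. states in $\{\pm1\}$ with mean $\theta\in[0,1/2]$. Given the state $s$, let the reward be an independent sign with mean $(s-\gamma\theta)/4$. Then $Q^*(s)=s/4$ and $\omega^*=1$ for every $\theta$, while $\eta^*=\theta/4$. The Kullback–Leibler divergence between the data laws at $\theta$ and at $0$ is at most $CN\theta^2$. Apply (9) to $\theta=0$ and $\theta=cN^{-1/2}$.

*Step 2: the fits.* Now use the construction of Section A.1. We may assume $x,y>0$. Set $\delta=y/5$ and $\widehat Q=-\operatorname{cost}$. This fit is exact when $g=0$. Changing $g$ changes mean rewards by at most $|g|/2$, so
$$
\|\widehat Q-Q^*\|_\infty\le\frac{|g|}{2(1-\gamma)}.\tag{10}
$$
Let $\omega^{(1)}$ be the ratio of the policy that always plays action 1. Under that policy, the mean of $u$ given the cell is always $0$ or $\beta_1$. Hence
$$
\|\omega^{(1)}-3\cdot\mathbf 1\{a=1\}\|_\infty\le3\delta/2.\tag{11}
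$$

*Step 3: proof of (3).* Take $\lambda=1/2$, $\widehat\omega=3\cdot\mathbf 1\{a=1\}$ and $g=(1-\gamma)x/2$. Under both $g$ and $-g$, action 1 is optimal everywhere. By (10) and (11), all these instances lie in $\mathcal M(x,y)$. By (8), the two optimal values differ by at least $h\delta/(L+1)$. Since
$$
\gamma^L/(L+1)\ge(\gamma/2)^{4W\ell},\tag{12}
$$
Lemma A.1 and (9) give (3).

*Step 4: proof of (4).* Take $g=c_1(x\wedge\epsilon_N)$, where $c_1\le(1-\gamma)/2$ and $\sqrt2Wc_1^2\le1/8$. Lemma A.1 gives $\operatorname{TV}(\overline P_g,\overline P_0)\le1/4$.

With $h=\gamma^Lg/2$ for this $g$, use the cost $\lambda=h/2$ under both hypotheses. Let $\pi_\delta$ play actions 1 and 2 with probabilities $1-\delta$ and $\delta$ in layer 0, and action 1 elsewhere. Set $\widehat\omega=3\pi_\delta$. Since $(1-\delta)\beta_1+\delta\beta_2=0$, the uniform law is stationary under $\pi_\delta$. Thus $\widehat\omega=\omega^{\pi_\delta}$ for every $\sigma$.

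Under parameter $0$, the fit $\widehat Q$ is exact, action 1 is optimal everywhere, and $\eta^*=0$. By (11), $\|\widehat\omega-\omega^{(1)}\|\le9\delta/2\le y$. These instances lie in $\mathcal M(0,y)$.

Under parameter $g$, we have $q_1=q_2=-h\delta/2$. So $\pi_\delta$ is optimal and $\widehat\omega$ is exact. By (10), these instances lie in $\mathcal M(x,0)$. By (8), $|\eta^*|\ge h\delta/\{2(L+1)\}$. Now (9) and (12) give (4).

*Step 5: unique optima.* For $y=1$, repeat Step 4 with $\delta=1$ and $\lambda=h/4$. Under parameter $0$, action 1 is uniquely optimal, $\widehat Q$ is exact and $\eta^*=0$. Under parameter $g$, we have $q_2=-h/4>q_1=-h/2$. So $\pi_\delta$ is the unique optimal policy, $\widehat\omega$ is exact, and $|\eta^*|\ge h/\{4(L+1)\}$. The same argument gives (4), which completes the proof of Theorem 3.1.

For Corollary 3.2, take $N=1$ in Step 5. The two mixtures have the same data law and the same $(\widehat Q,\widehat\omega,b,f_b)$, but different optimal values. No score can be unbiased under both. ∎

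## B Technical Proofs in Section 4

Put $\xi(s)=\max_a|\widehat Q(s,a)-Q^*(s,a)|$. On $\mathcal M(x,y)$, boundedness and $b\ge\kappa^{-1}$ give
$$
|\widehat V-V^*|\le\xi,\qquad|\widehat\Delta-\Delta^*|\le2\xi,\qquad\|\xi\|\le Cx,\qquad\|\widehat\omega-\omega^*\|\le Cy.\tag{13}
$$

### B.1 Proof of Lemma 4.1

Since $\omega^*\Delta^*=0$, we have $w^\circ\le|\widehat\omega-\omega^*|$. Also $\Delta^\circ\le2\xi$. This gives the two norm bounds.

Let $\varphi=\widehat V-V^*$. The Bellman equation gives $\mathrm E\{R+\gamma V^*(S')-V^*(S)\mid S,A\}=-\Delta^*$, and $\widehat\omega\Delta^*=w^\circ\Delta^*$. Applying (1) to $\omega^*$ yields
$$
\mathrm E(\Lambda+w^\circ\widehat\Delta)-(1-\gamma)\eta^*
=\mathrm E[(\widehat\omega-\omega^*)\{\gamma\varphi(S')-\varphi(S)\}]+\mathrm E\{w^\circ(\widehat\Delta-\Delta^*)\}.
$$
Since $S'\sim f_b$, the right side is at most $4\|\widehat\omega-\omega^*\|\,\|\xi\|\le Cxy$ in absolute value.

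The lower bound in (6) follows by taking $w=w^\circ$ in (5). For the upper bound, every $w$ with $0\le w\le\widehat\omega$ satisfies
$$
w\widehat\Delta\le w^\circ\widehat\Delta+w\Delta^\circ,\tag{14}
$$
as one checks separately on $\{\Delta^*>0\}$ and $\{\Delta^*=0\}$. Apply the Cauchy–Schwarz inequality to $\mathbb P_N(w\Delta^\circ)$. ∎

### B.2 Proof of Lemma 4.2

*Step 1: the Bellman residual controls the error.* This is a standard concentrability argument (Munos, 2007). Let $\zeta(s,a)=\mathrm E(\delta_1\mid S_1=s,A_1=a)$. Then
$$
(Q^*-\widehat Q)(s,a)=\zeta(s,a)+\gamma\,\mathrm E\{(V^*-\widehat V)(S')\mid s,a\},
$$
so $\|\zeta\|\le2\|\xi\|$.

Conversely, let $\pi(s)$ attain the maximum defining $\xi(s)$. Let $P_\pi$ be its state transition matrix, and put $\zeta_\pi(s)=\zeta(s,\pi(s))$. Then $\xi\le|\zeta_\pi|+\gamma P_\pi\xi$, and hence $\xi\le\sum_t\gamma^tP_\pi^t|\zeta_\pi|$. Jensen's inequality gives
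$$
(1-\gamma)^2\|\xi\|^2\le\mathrm E(\omega^\pi\zeta^2)\le\kappa\|\zeta\|^2 .
$$

*Step 2: moments of $U$.* Let $\nu(s,a)=f_b(s)b(a\mid s)$, so that $\kappa^{-2}\le|\mathcal S|\nu\le\kappa$. Then
$$
\overline U:=\mathrm EU=|\mathcal S|\sum_{s,a}\nu^2\zeta^2\asymp\|\zeta\|^2\asymp\|\xi\|^2 .
$$
Given its first argument, the kernel of $U$ has conditional mean $|\mathcal S|(\nu\zeta)(S_1,A_1)\,\delta_1$, whose second moment is at most $C\overline U$. The kernel itself has second moment at most $C|\mathcal S|^2\sum\nu^2\le CM$. Hoeffding's variance formula gives
$$
\operatorname{var}U\le C(\overline U/N+M/N^2).
$$

*Step 3: conclusion.* By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$
|U-\overline U|\le C(\overline U/N)^{1/2}+C\sqrt M/N\le\overline U/2+C_2\sqrt M/N .
$$
On this event, $\widehat U=(U-C_2\sqrt M/N)_+$ satisfies $\widehat U\le3\overline U/2$ and $\overline U\le2\widehat U+4C_2\sqrt M/N$.

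By Markov's inequality and $\Delta^\circ\le2\xi$, we have $\|\Delta^\circ\|_N\le C_3\overline U^{1/2}$ with probability at least $1-\alpha/4$. Take $C_1=\sqrt2C_3$. On both events, $\widehat x\le Cx$ and
$$
\|\Delta^\circ\|_N\le\min\{Cx,\ \widehat x+CM^{1/4}N^{-1/2}\}\le\widehat x+C(x\wedge\epsilon_N).\qquad∎
$$

### B.3 Proof of Theorem 4.3

The oracle estimator is an average of bounded i.i.d. variables. Combine Lemmas 4.1 and 4.2 with the inequalities of Chebyshev and Markov. For a constant $K\ge\kappa$, the following hold together with probability at least $1-\alpha$:
$$
|\widehat\eta^\circ-\eta^*|\le K(xy+N^{-1/2}),\quad\|w^\circ\|_N\le Ky,\quad\widehat x\le Kx,\quad\|\Delta^\circ\|_N\le\widehat x+K(x\wedge\epsilon_N).
$$
On this event, monotonicity of $\mathcal R$ gives $\Gamma(\|w^\circ\|_N)\le K^2\{xy+\mathcal R(0,y)\}$. For $0\le t\le\kappa$, the second condition in (7) gives
$$
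t\|\Delta^\circ\|_N-\Gamma(t)\le K^2\Big\{(x\wedge\epsilon_N)\frac tK-\mathcal R\Big(0,\frac tK\Big)\Big\}\le K^2\mathcal R(x,0).
$$
Inequality (6) holds for every sample, so it applies to this data-dependent penalty. Therefore
$$
|\widehat\eta_\Gamma-\eta^*|\le C\{xy+N^{-1/2}+\mathcal R(x,0)+\mathcal R(0,y)\}\le3C\,\mathcal R(x,y).\qquad∎
$$

### B.4 Proof of Lemma 4.4

Let $B=\{s:\Delta^*(s,\widehat a(s))>0\}$. The target starts from $f_b$, so $d^\pi\ge(1-\gamma)f_b$ for every $\pi$. Hence $\max_a\omega^*(s,a)\ge1-\gamma$ at every state.

For $s\in B$, the ratio $\omega^*(s,\cdot)$ vanishes at the maximizer of $\widehat\omega(s,\cdot)$. This forces $\max_a|\widehat\omega-\omega^*|(s,a)\ge(1-\gamma)/2$. By (13) and Assumption 2, $|B|\le C|\mathcal S|y^2$.

Let $j$ be the least element of $J$ with $j\ge(2|B|)\wedge|\mathcal S|$. Then $j\le4|B|$. On $G_j$, the gap $\Delta^*(s,\pi_j(s))$ is at most $2\xi(s)$. Outside $G_j\cup B$ it is zero.

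If $B\setminus G_j$ is nonempty, then $j\ge2|B|$, so there is an injection $s\mapsto\tilde s$ from $B\setminus G_j$ into $G_j\setminus B$. By the ordering of the states,
$$
\Delta^*(s,\widehat a(s))\le2\xi(s)+\widehat\Delta(s,\widehat a(s))\le2\xi(s)+\widehat\Delta(\tilde s,\widehat a(\tilde s))\le2\xi(s)+2\xi(\tilde s).
$$
Summing over states gives
$$
\sum_s\Delta^*(s,\pi_j(s))\le4\sum_{s\in G_j\cup B}\xi(s)\le4\Big(5|B|\sum_s\xi(s)^2\Big)^{1/2}\le C|\mathcal S|\,xy .
$$
The claim follows from (2), because $d^{\pi_j}\le\kappa^2/|\mathcal S|$. ∎

### B.5 Proof of Theorem 4.5

*Step 1: infinite stacks.* Extend the stacks to independent infinite i.i.d. sequences, and run the procedure on these. Consider one run, that is, the computation of $\widehat\eta_0$ or of one $\widehat\theta_j$. Given all earlier draws in that run, each new record has the true transition law. The $n$ replications in the run are therefore i.i.d.

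Since $\pi_j=\pi_0$ outside $G_j$, we have $\mathrm E\widehat\eta_0=\eta(\pi_0)$ and $\mathrm E\widehat\theta_j=\eta(\pi_j)-\eta(\pi_0)$.

A return is bounded in absolute value by the geometric length of its rollout. A rollout of $\pi_0$ acts in $G_j$ with probability at most $d^{\pi_0}(G_j)/(1-\gamma)\le Cj/|\mathcal S|$. Hence
$$
\operatorname{var}\widehat\eta_0\le C/n,\qquad\operatorname{var}\widehat\theta_j\le Cj/(|\mathcal S|n).
$$
As $\sum_{j\in J}j\le3|\mathcal S|$, these variances sum to at most $C/n$. So, with probability at least $1-\alpha/2$, the output is within $Cn^{-1/2}$ of $\max_{j\in J}\eta(\pi_j)$. By Lemma 4.4, it is then within $C(xy+N^{-1/2})$ of $\eta^*$.

*Step 2: the observed stacks suffice.* Put $h_0=\lfloor N/2\rfloor/(2\kappa^2|\mathcal S|)$. Each stack height is binomial with mean at least $2h_0$. It is below $h_0$ with probability at most $e^{-h_0/4}$.

Fix a run and a state $s$. One replication uses at most $Z+Z'$ records at $s$. Here $Z$ and $Z'$ are the numbers of steps taken at $s$ by complete rollouts of $\pi_0$ and $\pi_j$ started from $f_b$, with their common initial segment counted in both. For $i\ge1$,
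$$
\mathrm P(Z\ge i)\le\gamma^{i-1}\mathrm P(Z\ge1)\le C\gamma^{i-1}/|\mathcal S|,
$$
and likewise for $Z'$. Choose $t>0$ with $e^{2t}=\gamma^{-1/2}$. Then
$$
\mathrm Ee^{t(Z+Z')}\le\tfrac12\big(\mathrm Ee^{2tZ}+\mathrm Ee^{2tZ'}\big)\le1+C/|\mathcal S|,
$$
with $C$ independent of $c_2$. So the run uses more than $h_0$ records at $s$ with probability at most $\exp(Cn/|\mathcal S|-th_0)$. This is at most $e^{-th_0/2}$ when $c_2$ is small and $N$ is large. Taking $c_0$ small forces $N$ to be large.

There are at most $\kappa M$ stacks and $M+1$ runs, and $h_0\ge(c/c_0)\log N$. For small $c_0$, a union bound shows that no stack runs out, with probability at least $1-\alpha/2$. On that event, $\widehat\eta_{\mathrm{rep}}$ equals the output in Step 1. ∎

### B.6 Proofs of Corollaries 4.6 and 4.7

The first claim of Corollary 4.6 follows from Theorems 3.1 and 4.5. The profile $xy+\epsilon_Ny+N^{-1/2}$ satisfies (7), so $\mathfrak D_N\le C\epsilon_N$ for every $M$. For $M\ge C_0N$, taking $x=y=1$ in (4) gives $\mathfrak D_N\ge c^\ell\epsilon_N/2$. This proves the second claim. If $M/N\to\infty$, then $\ell=o(\log N)$ and $\epsilon_N\ge N^{-1/4}$, which proves the third.

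For part 1 of Corollary 4.7, take the profile equal to $x_0y_0+N^{-1/2}$ on $[0,x_0]\times[0,y_0]$ and to $\infty$ elsewhere. It satisfies (7). Theorem 3.1, applied to profiles of the same shape, gives the matching lower bound.

For part 2, note that $\epsilon_N=1$. Let $t=x^p\vee y^q$, so that $xy\le t^{1/p+1/q}$. If $1/p+1/q\ge1$, this is at most $x^p+y^q$, and (7) holds. Conversely, take $x^p=y^q=N^{-1/2}$ in (4). This gives $N^{-1/2}\gtrsim N^{-(1/p+1/q)/2}$ for all large $N$, so $1/p+1/q\ge1$. ∎

## C Technical Proof in Section 5

*Proof of Theorem 5.1.* Taking $w=w^\circ$ for the lower bound and using (14) for the upper bound gives, pointwise,
$$
-\frac\tau2(w^\circ)^2\le H_\tau-w^\circ\widehat\Delta\le\frac{(\Delta^\circ)^2}{2\tau}.
$$
Given $\mathcal F_{j-1}$, the fits are fixed and every transition of episode $j$ has the stationary law. Lemma 4.1 and the inequality $2xy\le\tau y^2+x^2/\tau$ yield
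$$
|\mathrm E(\psi_j\mid\mathcal F_{j-1})-\eta^*|\le C(\tau_jy_j^2+x_j^2/\tau_j).
$$
The conditional biases therefore contribute $o_P(1)$ to the normalized sum.

The remaining terms, $\{\psi_j-\mathrm E(\psi_j\mid\mathcal F_{j-1})\}/(\sqrt{n_N}\,\widehat\sigma_j)$, are martingale differences. They are uniformly $O(n_N^{-1/2})$, so the Lindeberg condition holds. By Assumption 4, their conditional variances sum to $1+o_P(1)$. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) gives a standard normal limit. ∎
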